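# Layer-Wise Standardization Trains Coupling Flows at a Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

An affine coupling layer trained by maximum likelihood, with all earlier layers frozen, only standardizes some coordinates conditionally on the others. It has been open whether a stack of such layers can remove the non-Gaussian part of the loss, and how many layers this takes. We answer both questions for an explicit, data-independent distribution of the rotations between layers. With two Gaussian padding coordinates, the Kullback–Leibler (KL) loss can be made arbitrarily small for every data distribution of finite loss. With $2d$ padding coordinates for $d$-dimensional data, $O(\varepsilon^{-2}\log(\kappa/\varepsilon))$ layers leave an $\varepsilon$ fraction of the loss, where $\kappa$ is the ratio of the relative Fisher information to the initial loss. Without padding, a residual proportional to the fraction of active coordinates appears. We prove that no guarantee of moderate depth that tolerates small training errors can avoid this residual.

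## 1 Introduction

Affine coupling flows, such as RealNVP [2] and Glow [3], are standard models for density estimation. Their most elementary training method appends one layer at a time. The optimal new layer subtracts a conditional mean and divides by a conditional standard deviation [4]. However, little is known about how fast this procedure reduces the loss. Draxler *et al.* [5] obtained a rate for the part of the loss due to the mean and the covariance, and left the non-Gaussian part to future work. Later work established dimension-free depth for Gaussian data [6], and convergence for general data in a criterion weaker than the loss [7].

We approach this problem through an observation of Zhou *et al.* [1] about batch normalization (BN). When a loss shared by all samples is expanded in a Taylor series, its first-order term and its diagonal second-order term carry no information through a standardization. For BN, this blindness is a defect. For a flow, it makes a standardized coordinate a substitute for Gaussian noise. **We prove that layer-wise standardization removes the KL loss of arbitrary non-Gaussian data, at a rate that does not depend on the dimension.**

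Specifically, we reserve some coordinates as a *register* and rotate them at random before each layer. This symmetry cancels the off-diagonal second-order term as well, so a second-order expansion cannot tell the standardized register from a Gaussian vector. It follows that a layer either makes progress or certifies that the register is nearly Gaussian. In the latter event, the register can drive one step of a diffusion on the other coordinates, and the layer collects the KL divergence that this step dissipates.

We consider two cases. In the first, the register consists of Gaussian padding. In the second, it is taken from the data. We reach three conclusions.

**1.** *Two padding coordinates suffice for layer-wise training to make any finite KL loss arbitrarily small.*

**2.** *With padding proportional to the dimension, the depth needed to reduce the loss by a given factor is independent of the dimension and logarithmic in the roughness of the data.*

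**3.** *Without padding, layers that change $k$ of $D$ coordinates reach a residual of order $k/D$ times a natural measure of the data's complexity. For $k\gg\sqrt{D\log D}$, this order is optimal among error-tolerant guarantees of moderate depth.*

No log-concavity or Lipschitz score is assumed, and the training errors of individual layers enter only through their sum.

## 2 Related work

Most theory for coupling flows concerns what they can represent. Teshima *et al.* [8] proved universality under weak convergence. Koehler *et al.* [9] showed that three ill-conditioned couplings suffice in Wasserstein distance. Huang *et al.* [10] studied flows with padded coordinates, and Lee *et al.* [11] approximated log-concave distributions by well-conditioned flows with Gaussian padding. These constructions choose all layers jointly.

Layer-wise training was analyzed by Draxler *et al.* in four papers. They identified the optimal single layer [4]. They proved geometric decay of the mean-and-covariance part of the loss, using linear couplings, which leave the non-Gaussian part unchanged [5]. They deduced that the depth is independent of the dimension on Gaussian data [6]. Finally, they proved that the improvement available to one more layer tends to zero under greedy training, and that it vanishes only at the standard Gaussian [7]. This last result gives neither convergence of the loss to zero nor a rate. Cheng *et al.* [12] obtained KL rates for progressively trained flows whose layers are general transport maps rather than affine couplings.

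Several of our tools have earlier sources. Telescoping the Fisher information along a noising process is familiar from analyses of diffusion samplers [13, 14, 15], which draw fresh noise at every step. Lemma 2 uses Lindeberg's replacement method [16], and its inequality is a close relative of the Stein-kernel bounds of Ledoux *et al.* [17] and Fathi and Mikulincer [18]. Theorem 2 uses the soft-covering method [19, 20].

In contrast to these studies, we bound the entire loss of an invertible flow whose layers are determined by training. Such a flow has no fresh noise, and its trained layers may be arbitrarily irregular.

## 3 Convergence of layer-wise training

Let $\gamma_r$ be the standard Gaussian law on $\mathbb R^r$. For a random vector $A\in\mathbb R^r$ and side information $U$, write $\|A\|=(\mathbb E|A|^2)^{1/2}$ and

$$K(A|U)=\mathbb E\,\mathrm{KL}(\mu_U\|\gamma_r),\qquad I(A|U)=\mathbb E\int\Big|\nabla\log\frac{d\mu_U}{d\gamma_r}\Big|^2d\mu_U,\qquad W(A|U)^2=\mathbb E\,W_2^2(\mu_U,\gamma_r),$$

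where $\mu_U$ is the law of $A$ given $U$. We omit $U$ when there is no conditioning. For $s\in[0,1]$, let $P_sA=\sqrt{1-s^2}\,A+sZ$, with $Z\sim\gamma_r$ independent of everything else. Let $\psi(t)=t-1-\log t$, which is convex and nonnegative.

A *layer* on $\mathbb R^D$ applies a rotation and splits the result into a passive part $u\in\mathbb R^{D-k}$ and an active part $b\in\mathbb R^k$. It then maps

$$b_i\mapsto\frac{b_i-\hat m_i(u)}{\hat\sigma_i(u)},\qquad i=1,\dots,k,$$

for measurable functions $\hat m_i$ and $\hat\sigma_i>0$. For an input $X$, the loss of a composition $f$ of layers is $\mathcal L=K(f(X))$. It equals the KL divergence from the law of $X$ to the model. We assume that the initial loss $\mathcal L_0=K(X)$ is finite and positive.

**Lemma 1** (cf. [4]; proven in Appendix C). *Let $(U,B)$ be the passive and active parts entering a coupling, with finite loss. Let $m_i,\sigma_i^2$ be the mean and variance of $B_i$ given $U$. The coupling lowers the loss by $\Delta-e$, where*

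$$\Delta=\frac12\sum_i\mathbb E\big[m_i^2+\psi(\sigma_i^2)\big],\qquad e=\frac12\sum_i\mathbb E\Big[\frac{(m_i-\hat m_i)^2}{\hat\sigma_i^2}+\psi\Big(\frac{\sigma_i^2}{\hat\sigma_i^2}\Big)\Big].$$

*Moreover, $\Delta$ is at most the incoming loss, and*

$$2\Delta\ge\|\mathbb E[B|U]\|^2,\qquad 2\Delta\ge\sum_i\mathbb E\,\psi\big(\mathbb E[B_i^2|U]\big).\tag{1}$$

We call $\Delta$ the *gain* of the layer and $e$ its *training error*. Exact layer-wise training is the case $e=0$.

**The rotations.** Write $D=d+2k$. The last $2k$ coordinates form the register $(V,B)\in\mathbb R^k\times\mathbb R^k$. Only $B$ is ever active. Split the first $d$ coordinates into $\lceil d/k\rceil$ groups of size at most $k$. Fix $\varepsilon\in(0,1]$ and an integer $M\ge1$, and put

$$s_j^2=(1+\varepsilon)^{j-M},\qquad c_j=\sqrt{1-s_j^2}\quad(0\le j\le M),\qquad q=\frac{\varepsilon}{25+\varepsilon}.$$

The groups are processed in order. Each layer first multiplies the register by an independent Haar matrix in $SO(2k)$, and then tosses an independent coin.

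- With probability $1-q$, it is a *refresh layer*, and no further rotation is applied.
- With probability $q$, it is a *transfer layer*. Suppose that it is the $j$-th one for the current group $A\in\mathbb R^r$, and let $b$ be the first $r$ coordinates of $B$. The layer applies the further rotation $(A,b)\mapsto(c_jA+s_jb,\ c_jb-s_jA)$.

The coupling of the layer is then trained. After $M$ transfer layers we move to the next group. The total depth $N$ satisfies

$$\mathbb EN=\lceil d/k\rceil M/q\le26\lceil d/k\rceil M/\varepsilon.\tag{2}$$

Training may be randomized. It may depend on the current and earlier layers, but not on later coins or matrices. The input $X$ at which the loss is evaluated is independent of the construction. We write $\delta=\mathbb E\sum_{n\le N}e_n$ for the total training error, and assume that it is finite.

The next lemma turns the blindness of standardization into a certificate of Gaussianity.

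**Lemma 2** (proven in Appendix C). *If $(V,B)\in\mathbb R^k\times\mathbb R^k$ has a rotation-invariant density and a finite second moment, then*

$$W(B)^2\le\sum_i\mathbb E\,\psi\big(\mathbb E[B_i^2|V]\big).$$

Two further lemmas describe a transfer driven by imperfect noise. In both, $A,b\in\mathbb R^r$ have finite second moments, and

$$c=\sqrt{1-s^2},\qquad A'=cA+sb,\qquad b'=cb-sA,\qquad w=W(b|A,U).$$

**Lemma 3** (proven in Appendix C). *For $0<s<1$,*

$$\frac sc\sqrt{I(P_sA'|U)}\le\|\mathbb E[b'|A',U]\|+4w.$$

**Lemma 4** (proven in Appendix C). *Let $s^2=(1+\varepsilon)\bar s^2\in(0,1]$, $\bar c=\sqrt{1-\bar s^2}$, and $a=(\bar s/\bar c)\sqrt{I(P_{\bar s}A|U)}$. Then*

$$K(P_{\bar s}A|U)-K(P_sA'|U)\le\frac{1+2\varepsilon}{2}(a+w)^2.$$

Let $X^\ell$ be the $\ell$-th group of the input, and let $U^\ell$ collect the later groups. Define

$$\mathcal K=K(X_1,\dots,X_d),\qquad\omega=\sum_\ell\big[K(X^\ell|U^\ell)-K(P_{s_0}X^\ell|U^\ell)\big].$$

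Thus $\omega$ measures the structure of the data below the finest noise level $s_0$.

**Theorem 1** (proven in Appendix D). *For every input of finite loss, the trained flow satisfies*

$$\mathbb E\mathcal L\le(\mathcal L_0-\mathcal K)+3\varepsilon\mathcal K+2\omega+\delta.$$

*Furthermore, $\omega\to0$ as $M\to\infty$, and $2\omega\le(1+\varepsilon)^{-M}I(X)$.*

When $I(X)<\infty$, we write $\kappa=I(X)/\mathcal L_0$. The log-Sobolev inequality gives $\kappa\ge2$.

• **Case 1: The register is Gaussian padding.** Here the input consists of $d$-dimensional data and $2k$ independent standard Gaussian coordinates. Then $\mathcal L_0$ and $I(X)$ are those of the data. By data processing, $\mathcal L$ also bounds the KL divergence from the data to the corresponding marginal of the model.

**Corollary 1** (proven in Appendix D). *Let $k\ge1$. For all sufficiently large $M$,*

$$\mathbb E\mathcal L\le4\varepsilon\mathcal L_0+\delta.$$

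*If $I(X)<\infty$, this holds with $\mathbb EN=O\big(\lceil d/k\rceil\,\varepsilon^{-2}\log(\kappa/\varepsilon)\big)$, where the implied constant is absolute.*

Taking $k=1$ and $k=d$ gives the first two conclusions of the introduction. The customary equal split is also covered. One adds $d$ further Gaussian coordinates to the active part and never rotates them. Exact training leaves them unchanged.

• **Case 2: There is no padding.** Here $X\in\mathbb R^D$ is the data, and the register consists of $2k<D$ of its coordinates, chosen uniformly at random. Let

$$\mathcal E=\sum_{i=1}^DK(X_i|X_{-i})$$

be the erasure divergence (cf. [21]). It satisfies $\mathcal L_0\le\mathcal E\le I(X)/2$.

**Corollary 2** (proven in Appendix D). *For all sufficiently large $M$,*

$$\mathbb E\mathcal L\le\frac{2k}{D}\,\mathcal E+4\varepsilon\mathcal L_0+\delta.$$

*If $I(X)<\infty$, this holds with $\mathbb EN=O\big((D/k)\,\varepsilon^{-2}\log(\kappa/\varepsilon)\big)$. In particular, for $\varepsilon\le1/4$, $D\ge4$, and $k=\lceil\varepsilon D\rceil$, an expected depth of $O(\varepsilon^{-3}\log(\kappa/\varepsilon))$ gives $\mathbb E\mathcal L\le(6\varepsilon+2/D)\mathcal E+\delta$.*

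**Theorem 2** (proven in Appendix D). *There is an absolute constant $C$ such that, whenever $D\ge2$ and $C\sqrt{D\log D}\le k\le D/2$, some Gaussian mixture $X\in\mathbb R^D$ satisfies*

$$\mathcal L_0\ge k/8,\qquad\mathcal E\le D/2,\qquad I(X)\le2D,$$

*and a layer with $k$ active coordinates applied to $X$ has gain at most $\exp(-k^2/(512D))$ under every rotation.*

On this input, use the identity coupling in every layer. Whatever the rotations, each training error is at most $\exp(-k^2/(512D))$, while the loss stays at least $k\mathcal E/(4D)$. Hence, at depths $o(\exp(k^2/(512D)))$, no choice of rotations improves the first term of Corollary 2 by more than a constant factor.

**Findings.** The non-Gaussian part of the loss in [5] is at most $\mathcal L$, so Corollaries 1 and 2 give it an explicit rate. Theorem 2 shows what padding provides. With an equal split and no padding, layers trained to exponentially small error can leave a loss of order $D$. With an equal split and padding, training leaves any prescribed fraction of the loss at a dimension-free depth.

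**The reason for convergence.** The gains can never add up to more than $\mathcal L_0+\delta$ in expectation, so it suffices to bound them from below. By Jensen's inequality, we may do this after averaging over the rotations, which removes the need to control the trained layers. By Lemmas 3 and 4, transfers collect nearly all of $\mathcal K$ if the register is nearly Gaussian. By Lemma 2, any failure of Gaussianity is collected by the refresh layers, which are $25/\varepsilon$ times more frequent.

**What if the depth must be fixed in advance?** Stop after at most $\lceil2\mathbb EN\rceil$ layers. By the Chernoff bound, this interrupts the construction with probability at most $e^{-M/4}$. Exact training never increases the loss, so its bound grows by at most $e^{-M/4}\mathcal L_0$.

## 4 Analytic examples

This section applies the results to two families of data. We report no numerical experiments.

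• **Arbitrary data with a little added noise.** Let $S\in\mathbb R^d$ have any law with $\mathbb E|S|^2\le d$. It may be discrete or supported on a manifold. Train on $P_\sigma S$, where $0<\sigma<1$.

Each coordinate has conditional entropy at least $\frac12\log(2\pi e\sigma^2)$ given the others, so $\mathcal L_0\le\mathcal E\le d\log(1/\sigma)$. Inequality (B5) below and $W(S)^2\le2d$ give $I(X)\le8d/\sigma^4$. Take $k=d$ and the least $M$ with $s_0^2\le\varepsilon\sigma^4$. In Case 1, exact training then gives

$$\frac{\mathbb E\mathcal L}{d}\le\varepsilon\Big(3\log\frac1\sigma+8\Big),\qquad\mathbb EN=O\Big(\varepsilon^{-2}\log\frac2{\varepsilon\sigma}\Big).$$

Thus a prescribed accuracy in bits per dimension is reached at a depth that is uniform over all dimensions and all such data.

• **Necessity of the factor $d/k$.** Let the data be $\mathcal N(0,2I_d)$, with any Gaussian padding. Consider any flow with $N$ layers and rotations $Q_1,\dots,Q_N$. The vectors $v$ in the data space for which every $Q_n\cdots Q_1v$ has zero active part form a subspace of dimension at least $d-Nk$.

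For these vectors, $\langle Q_N\cdots Q_1v,f(X)\rangle=\langle v,X\rangle$. Data processing gives $\mathcal L\ge(1-Nk/d)\mathcal L_0$. Halving the loss therefore takes at least $d/(2k)$ layers, so the dependence on $d/k$ in Corollary 1 is optimal.

## 5 Conclusions and discussion

We have proven that repeated conditional standardization can remove the whole KL loss of a coupling flow, including its non-Gaussian part, at a dimension-free rate. The blindness identified in [1] is what allows a single register to serve repeatedly as diffusion noise.

*Scope of the result.* Our rotations follow the distribution in Section 3. We do not decide whether exact, unpadded training converges to zero loss under Haar rotations of the whole space, or under the gain-maximizing rotations of [7]. In particular, Theorem 2 limits error-tolerant guarantees and is not a lower bound for exact training. We do not bound the condition numbers of the layers, or the network size and number of samples needed to make $\delta$ small. Finally, we do not claim that the exponent of $\varepsilon$ is optimal.

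## A Overview

Appendix B collects standard facts about Gaussian smoothing. Appendix C proves the four lemmas. Appendix D proves the theorems and corollaries.

## B Preliminary: Gaussian smoothing

All vectors here have finite second moments, $0<s<1$, and $c=\sqrt{1-s^2}$. The map $P_s$ is the Ornstein–Uhlenbeck semigroup at time $\log(1/c)$. Along this semigroup, $dK/dt=-I$, and $e^{2t}I$ is nonincreasing [22, Chapter 5]. Therefore

$$I(P_sA)\le I(A).\tag{B1}$$

Integrating over time gives, when $K(A)<\infty$,

$$\frac{s^2}{2c^2}I(P_sA)\le K(A)-K(P_sA)\le\frac{s^2}{2}I(A).\tag{B2}$$

The upper bound also holds for $s=1$, where it is the log-Sobolev inequality. The HWI inequality [23, Corollary 20.13] implies that, for jointly distributed $A,A'$,

$$K(A)\le K(A')+\|A-A'\|\sqrt{I(A)}.\tag{B3}$$

For $Y=cA+sZ$, the score relative to the Gaussian is $Y-\mathbb E[Z|Y]/s=-(c/s)\mathbb E[cZ-sA|Y]$. Hence

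$$\frac sc\sqrt{I(Y)}=\|\mathbb E[cZ-sA|Y]\|.\tag{B4}$$

Couple $A$ optimally with a standard Gaussian. Joint convexity of the KL divergence gives $K(P_sA)\le c^2W(A)^2/(2s^2)$. Now write $P_s$ as two equal steps, each with cosine $\sqrt c$. Apply this bound to the first step, and the lower bound of (B2) to the second. We obtain

$$\sqrt{I(P_sA)}\le\frac{c}{1-c}\,W(A).\tag{B5}$$

In particular, smoothed vectors have finite $K$ and $I$. All five statements hold with side information, by conditioning and averaging. For (B3), the averaging uses the Cauchy–Schwarz inequality.

## C Proofs of Lemmas 1, 2, 3, and 4

### C.1 Proof of Lemma 1: the gain of one layer

Finite loss implies a density and a finite second moment, so $0<\sigma_i<\infty$ almost surely. The law of $U$ is unchanged by the coupling. Given $U$, the change-of-variables formula shows that the conditional KL divergence decreases by

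$$\sum_i\mathbb E\Big[\frac{B_i^2}{2}-\frac{(B_i-\hat m_i)^2}{2\hat\sigma_i^2}-\log\hat\sigma_i\,\Big|\,U\Big]=\frac12\sum_i\Big[m_i^2+\sigma_i^2-\frac{(m_i-\hat m_i)^2+\sigma_i^2}{\hat\sigma_i^2}-\log\hat\sigma_i^2\Big].$$

This is the integrand of $\Delta$ minus that of $e$. Choosing $e=0$ shows that $\Delta$ is at most the incoming loss.

The first inequality in (1) follows from $\psi\ge0$. The second follows from $m^2+\psi(\sigma^2)\ge\psi(m^2+\sigma^2)$. ∎

### C.2 Proof of Lemma 2: blindness certifies Gaussianity

The law of $(V,B)$ is spherically symmetric, and so is the law of $B$ given $V$. Thus $\tau(V)=\mathbb E[B_i^2|V]>0$ does not depend on $i$.

Let $\xi=B/\sqrt{\tau(V)}$ be the standardized vector. For every vector $g$ and matrix $H$,

$$\mathbb E\big[g^\top\xi+\tfrac12\xi^\top H\xi\,\big|\,V\big]=\tfrac12\operatorname{tr}H.\tag{C1}$$

The first-order term and the diagonal terms are fixed by standardization, which is the population form of Theorems 1 and 2 in [1]. The off-diagonal terms vanish by symmetry. A standard Gaussian vector satisfies the same identity.

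***Step 1: Write $V$ as a sum of small increments.*** Fix $\alpha\in(0,1)$ and $\beta=\sqrt{1-\alpha^2}$. Let $V_0$ have the law of $V$. Given the past, draw $B_j$ from the law of $B$ given $V=V_j$, and set

$$V_{j+1}=\beta V_j+\alpha B_j,\qquad\xi_j=B_j/\sqrt{\tau(V_j)}.$$

By rotation invariance and induction, each $(V_j,B_j)$ has the law of $(V,B)$. With $\alpha_j=\alpha\beta^{n-1-j}$,

$$V_n=\beta^nV_0+\sum_{j<n}\alpha_jB_j,\qquad\sum_{j<n}\alpha_j^2=1-\beta^{2n}.$$

Put $S_j=\sum_{i<j}\alpha_i\xi_i$. The vectors $B_j-\xi_j$ are martingale differences, so

$$\|V_n-S_n\|\le\beta^n\|V\|+\|B-\xi\|.\tag{C2}$$

***Step 2: Replace the standardized increments by Gaussians.*** Let $f$ be bounded with three bounded derivatives. Let $Z_j$ be independent standard Gaussians, and define

$$f_j(x)=\mathbb Ef\Big(x+\sum_{j<i<n}\alpha_iZ_i\Big).$$

Then

$$\mathbb Ef(S_n)-\mathbb Ef\Big(\sum_{j<n}\alpha_jZ_j\Big)=\sum_{j<n}\mathbb E\big[f_j(S_j+\alpha_j\xi_j)-f_j(S_j+\alpha_jZ_j)\big].$$

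Expand both terms to second order at $S_j$ and condition on the past. By (C1), the Taylor polynomials cancel. Since $\alpha_j\le\alpha$ and $\sum_j\alpha_j^2\le1$, the remainders total at most

$$C_f\,\mathbb E\big[|\xi|^2\min(1,\alpha|\xi|)+\alpha|Z_0|^3\big].$$

The law of $\xi$ does not depend on $\alpha$, so this tends to zero with $\alpha$ by dominated convergence. Hence $S_n$ converges weakly to $\gamma_k$ when $\alpha\to0$ and $\beta^n\to0$.

***Step 3: Pass to the limit.*** The vector $V_n$ has the law of $V$, which is also the law of $B$. Lower semicontinuity of $W_2$ under weak convergence and (C2) give

$$W(B)^2\le\|B-\xi\|^2=k\,\mathbb E\big(\sqrt{\tau(V)}-1\big)^2.$$

Finally, $\psi(t)-(\sqrt t-1)^2=2\psi(\sqrt t)\ge0$. ∎

### C.3 Proof of Lemma 3: a transfer collects Fisher information

Let $Y=cA'+sZ=c^2A+s(cb+Z)$. Direct substitution gives $cZ-sA'=cb'+(cZ-b)$. By (B4),

$$\frac sc\sqrt{I(Y|U)}\le\|\mathbb E[b'|Y,U]\|+\|\mathbb E[cZ-b|Y,U]\|.$$

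The pair $(Y,U)$ is a function of $(A',U,Z)$, and $Z$ is independent of $(A',b',U)$. Thus the first term is at most $\|\mathbb E[b'|A',U]\|$.

For the second term, put

$$c_*=\frac{c}{\sqrt{1+c^2}}\le\frac1{\sqrt2},\qquad s_*=\frac1{\sqrt{1+c^2}},\qquad G=c_*b+s_*Z.$$

The pair $(Y,U)$ is a function of $(G,A,U)$, and $cZ-b=\sqrt{1+c^2}\,(c_*Z-s_*b)$. Apply (B4) and (B5) to $G=P_{s_*}b$, conditionally on $(A,U)$. The second term is at most

$$\sqrt2\,\|\mathbb E[c_*Z-s_*b\,|\,G,A,U]\|\le\sqrt2\,\frac{s_*}{1-c_*}\,w\le\sqrt2\,(1+\sqrt2)\,w\le4w.$$

This proves the lemma. ∎

### C.4 Proof of Lemma 4: a transfer dissipates little more than this

Conditionally on $(A,U)$, couple $b$ optimally with a standard Gaussian $Z'$. Then $Z'$ is independent of $(A,U)$, and $\|b-Z'\|=w$. With a further independent Gaussian $Z$, put

$$Y=c(cA+sb)+sZ,\qquad\tilde Y=c(cA+sZ')+sZ.$$

Thus $Y=P_sA'$ and $\|Y-\tilde Y\|\le sw$.

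Given $U$, the vector $\tilde Y$ has the law of $P_tP_{\bar s}A$, where $1-t^2=c^4/\bar c^2$. We have

$$t^2=\frac{2s^2-s^4-\bar s^2}{\bar c^2}\le(1+2\varepsilon)\frac{\bar s^2}{\bar c^2}.$$

By (B2),

$$K(P_{\bar s}A|U)-K(\tilde Y|U)\le\frac{1+2\varepsilon}{2}\,a^2.$$

By (B3) and (B1),

$$K(\tilde Y|U)-K(Y|U)\le sw\sqrt{I(P_{\bar s}A|U)}\le\sqrt{1+\varepsilon}\,aw.$$

Adding the two inequalities proves the lemma. ∎

## D Proofs of Theorems 1 and 2, and Corollaries 1 and 2

### D.1 Proof of Theorem 1: the total gain

Let $\Delta_n$ be the gain of layer $n$, computed for the realized construction. Let $G_{\rm tr}$ and $G_{\rm re}$ be the expected total gains of the transfer layers and the refresh layers. Lemma 1 gives

$$\mathbb E\mathcal L=\mathcal L_0-G_{\rm tr}-G_{\rm re}+\delta.\tag{D1}$$

In the rest of the proof, **laws are taken jointly over the input and the random construction.**

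For each realization, the loss at every layer is at most $\mathcal L_0+\sum_{n\le N}e_n$, whose expectation is finite. By convexity of the KL divergence, the states considered below have finite $K$ under the joint law. They therefore have densities and finite second moments.

***Step 1: Compare the two kinds of layer.*** Let $g_n$ be the gain that layer $n$ would have if its coin selected a refresh. Both $g_n$ and the event $\{n\le N\}$ are determined by the earlier layers and the $n$-th Haar matrix. They are independent of the $n$-th coin. Therefore

$$\mathbb E\sum_{n\text{ transfer}}g_n=\frac q{1-q}\,\mathbb E\sum_{n\text{ refresh}}g_n=\frac{\varepsilon}{25}\,G_{\rm re}.\tag{D2}$$

***Step 2: Bound the imperfection of the noise.*** Fix a group $\ell$ and write $U=U^\ell$. These coordinates still equal their input values while group $\ell$ is processed. Let $A_0=X^\ell$, and let $A_j$ be the content of the group after its $j$-th transfer. Refresh layers do not change it.

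Let $\nu_j$ be the index of the $j$-th transfer layer of this group. Let $(V,B)$ be the register just after the Haar rotation of that layer, and let $b$ be the part of $B$ used in the transfer. Put $w_j=W(b|A_{j-1},U)$.

The index $\nu_j$ depends only on the coins. Hence the Haar matrix of layer $\nu_j$ is independent of the state entering that layer. It follows that $(V,B)$ is rotation invariant given $(A_{j-1},U)$. Since $b$ is a coordinate projection of $B$, Lemma 2 gives

$$w_j^2\le\sum_i\mathbb E\,\psi\big(\mathbb E[B_i^2|A_{j-1},U,V]\big)\le2\,\mathbb Eg_{\nu_j}.\tag{D3}$$

For the last inequality, condition additionally on the remaining passive coordinates and on the whole construction. By Jensen's inequality, this can only increase the middle expression. Then apply the second inequality of (1) to each realization.

***Step 3: Telescope within a group.*** For $0\le j<M$, let

$$a_j=\frac{s_j}{c_j}\sqrt{I(P_{s_j}A_j|U)}.$$

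Let $\omega_\ell$ be the $\ell$-th summand of $\omega$. By (B2), $a_0^2\le2\omega_\ell$.

In layer $\nu_j$, the vector $b'=c_jb-s_jA_{j-1}$ is part of the active input of the coupling, and $(A_j,U)$ is part of its passive input. Jensen's inequality and the first inequality of (1) give $\|\mathbb E[b'|A_j,U]\|^2\le2\mathbb E\Delta_{\nu_j}$. By Lemma 3,

$$a_j\le\sqrt{2\,\mathbb E\Delta_{\nu_j}}+4w_j\qquad(1\le j<M).\tag{D4}$$

Since $s_M=1$, we have $K(P_{s_M}A_M|U)=0$. Summing Lemma 4 over $j=1,\dots,M$ gives

$$K(X^\ell|U^\ell)-\omega_\ell\le\frac{1+2\varepsilon}{2}\sum_{j=1}^M(a_{j-1}+w_j)^2.\tag{D5}$$

***Step 4: Sum over the groups.*** Let $\mathbf a$ and $\mathbf w$ be the vectors of all the numbers $a_{j-1}$ and $w_j$, over all groups and $1\le j\le M$. By (D2) and (D3),

$$25|\mathbf w|^2\le2\varepsilon G_{\rm re}.$$

By (D4), the bound on $a_0$, and the triangle inequality,

$$|\mathbf a|\le\sqrt{2(\omega+G_{\rm tr})}+4|\mathbf w|.$$

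The chain rule gives $\sum_\ell K(X^\ell|U^\ell)=\mathcal K$. Thus (D5) and the Cauchy–Schwarz inequality yield

$$\mathcal K-\omega\le(1+2\varepsilon)\Big(\sqrt{\omega+G_{\rm tr}}+\sqrt{\varepsilon G_{\rm re}}\Big)^2\le(1+2\varepsilon)(1+\varepsilon)\,(\omega+G_{\rm tr}+G_{\rm re}).$$

Since $1-3\varepsilon\le[(1+2\varepsilon)(1+\varepsilon)]^{-1}\le1$, we obtain

$$G_{\rm tr}+G_{\rm re}\ge(1-3\varepsilon)\mathcal K-2\omega.$$

Substituting into (D1) proves the main inequality.

***Step 5: Bound $\omega$.*** As $s_0\to0$, the conditional law of $P_{s_0}X^\ell$ converges weakly to that of $X^\ell$. Lower semicontinuity of the KL divergence and Fatou's lemma give $\limsup\omega_\ell\le0$. Since $\omega_\ell\ge0$, it follows that $\omega\to0$.

Suppose that $I(X)<\infty$. The relative score of $X^\ell$ given $U^\ell$ is the conditional expectation, given $(X^\ell,U^\ell)$, of the corresponding coordinates of the relative score of $X$. Hence $\sum_\ell I(X^\ell|U^\ell)\le I(X)$, and (B2) gives $2\omega\le s_0^2I(X)$. ∎

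### D.2 Proofs of Corollaries 1 and 2

Choose $M$ so that $2\omega\le\varepsilon\mathcal L_0$. In Case 2, require this for each of the finitely many choices of the register. When $I(X)<\infty$, it suffices to take

$$M=\Big\lceil\frac{\log(\kappa/\varepsilon)}{\log(1+\varepsilon)}\Big\rceil,$$

and (2) gives the stated depths.

In Case 1, $\mathcal K=\mathcal L_0$, and Corollary 1 follows from Theorem 1.

In Case 2, a signed permutation absorbed into the first rotation moves the chosen set $S$ of coordinates into the register. By the chain rule, and because further conditioning can only increase $K$,

$$\mathcal L_0-\mathcal K=K(X_S|X_{S^c})\le\sum_{i\in S}K(X_i|X_{-i}).$$

The right side has mean $(2k/D)\mathcal E$ over $S$. This proves the first bound of Corollary 2.

The same inequality with $S$ equal to all coordinates gives $\mathcal L_0\le\mathcal E$, and the log-Sobolev inequality in each coordinate gives $\mathcal E\le I(X)/2$. The last claim of the corollary follows from $2\lceil\varepsilon D\rceil/D\le2\varepsilon+2/D$. ∎

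### D.3 Proof of Theorem 2: the residual without padding

Taking $C$ large forces both $D$ and $k$ to be large. Let $n=\lceil2^{D/2-k/4}\rceil$, draw $x_1,\dots,x_n$ independently from $\gamma_D$, and let $X$ have law

$$p=\frac1n\sum_{j=1}^n\mathcal N\big(x_j/\sqrt2,\ I_D/2\big).$$

We show that $p$ has the required properties with probability tending to one.

***Step 1: The loss, the erasure divergence, and the Fisher information.*** We have $\mathbb P(|x_j|^2>4D)\le e^{-0.8D}$. A union bound and Chebyshev's inequality show that, with probability tending to one,

$$\max_j|x_j|^2\le4D,\qquad\Big|\frac1n\sum_j|x_j|^2-D\Big|\le1.\tag{D6}$$

The $j$-th component has KL divergence $(|x_j|^2-D)/4+(D/2)\log2$ from $\gamma_D$. Under (D6), the average $\bar K$ of these values is within $1/4$ of $(D/2)\log2$.

The difference $\bar K-\mathcal L_0$ is the mutual information between $X$ and the component index, which is at most $\log n$. Hence

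$$\mathcal L_0\ge\frac k4\log2-1\ge\frac k8.$$

Both $\mathcal E$ and $I$ are convex in the law, and $\mathcal E$ equals the KL divergence for product laws. Therefore

$$\mathcal E\le\bar K\le\frac D2,\qquad I(X)\le\frac1n\sum_j\frac{|x_j|^2+D}{2}\le2D.$$

***Step 2: A fixed projection is nearly Gaussian.*** Let $r=D-k+1$, and let $\Pi$ be an $r\times D$ matrix with orthonormal rows. Write $\Pi p$ for the projected law. The vectors $y_j=\Pi x_j$ are independent standard Gaussians.

Let $\rho(y,\cdot)$ be the density of $\mathcal N(y/\sqrt2,I_r/2)$ with respect to $\gamma_r$, and put $Y=(y_1+Z)/\sqrt2$. For every $z$, we have $\mathbb E\rho(y_j,z)=1$. By symmetry and Jensen's inequality over $y_2,\dots,y_n$, for $0<t\le1$,

$$\mathbb E\,\mathrm{KL}(\Pi p\|\gamma_r)\le\mathbb E\log\Big(1+\frac{\rho(y_1,Y)}n\Big)\le\frac{\mathbb E\rho(y_1,Y)^t}{t\,n^t}.$$

Now $\log\rho(y_1,Y)=\frac r2\log2+\frac12(|Y|^2-|Z|^2)$. In each coordinate, the second term is a Gaussian quadratic form with eigenvalues $\pm\sqrt2/4$. Thus

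$$\mathbb E\rho(y_1,Y)^t=2^{tr/2}(1-t^2/2)^{-r/2}.$$

For $k\ge8$, the expected divergence is consequently at most $t^{-1}\exp(-tk/8+Dt^2/2)$. Take $t=k/(8D)$ and put $\theta=\exp(-k^2/(256D))$. The expected divergence is then at most $D\theta^2$.

Let $T(\Pi)$ be the total variation distance between $\Pi p$ and $\gamma_r$. Pinsker's inequality gives $\mathbb ET(\Pi)\le\sqrt D\,\theta$.

***Step 3: All projections are nearly Gaussian.*** Changing one $x_j$ changes $T(\Pi)$ by at most $1/n$. By McDiarmid's inequality and $k\le D/2$,

$$\mathbb P\big(T(\Pi)>\mathbb ET(\Pi)+\theta\big)\le\exp(-2n\theta^2)\le\exp(-2e^{D/4}).$$

The matrices $\Pi$ have a $\theta$-net in operator norm of size at most $(3/\theta)^{D^2}=e^{O(D^3)}$. Under (D6), comparing the mixtures component by component gives

$$|T(\Pi)-T(\Pi')|\le\sqrt D\,\|\Pi-\Pi'\|_{\rm op}.$$

A union bound shows that $\sup_\Pi T(\Pi)\le3\sqrt D\,\theta$ with probability tending to one.

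Under (D6), the density $h$ of $\Pi p$ with respect to $\gamma_r$ satisfies $h\le2^{r/2}\max_je^{|y_j|^2/2}\le e^{3D}$. Where $h\ge1$, we have $h\log h\le(3D+1)(h-1)$. Hence

$$\mathrm{KL}(\Pi p\|\gamma_r)\le(3D+1)\,T(\Pi).$$

***Step 4: The gain.*** Fix any rotation, with passive part $U$ and active part $B$. Apply Lemma 1 to the $r$-dimensional vector $(U,B_i)$. It shows that the $i$-th summand of $\Delta$ is at most $\mathrm{KL}(\Pi p\|\gamma_r)$ for a suitable $\Pi$. Therefore

$$\Delta\le3k(3D+1)\sqrt D\,\theta\le\sqrt\theta=\exp\Big(-\frac{k^2}{512D}\Big),$$

where the second inequality holds because $k\ge C\sqrt{D\log D}$ with $C$ large. ∎
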